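# The Price of Continuity for Relaxed ε-Kernels and Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network built from continuous layers is a continuous function of its input, whereas classical coreset constructions are discontinuous. The relaxed $\varepsilon$-kernels of Chen, Ciolli, Sidiropoulos and Wang, whose points may lie anywhere in the convex hull, make continuity possible. We determine its cost. In fixed dimension $d$, continuous relaxed $\varepsilon$-kernels have optimal size $\Theta(\varepsilon^{-(d-1)})$, the square of the classical size. This size is attained without any fatness assumption, with a Lipschitz constant depending only on $d$. For $\alpha$-fat inputs and Lipschitz constant $L$ above a threshold depending on $d$, the optimal size is $\Theta(\varepsilon^{-(d-1)/2}+((1+\alpha L)\varepsilon)^{-(d-1)})$. We also obtain tight bounds for diameter, width, minimum enclosing ball and minimum enclosing ellipsoid. In particular, the dimension-free coresets for diameter and enclosing ball have no continuous analogue: every constant approximation factor requires exponentially many points in $d$.

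## 1 Introduction

Neural models for geometric problems can handle point clouds of arbitrary size by first compressing them to a fixed number of points. Chen, Ciolli, Sidiropoulos and Wang [1] support this design with the *relaxed $\varepsilon$-kernel*: a set of convex combinations of the input points that preserves every directional width up to a factor $1-\varepsilon$. Their construction uses $O((\alpha\varepsilon)^{-(d-1)})$ points on $\alpha$-fat inputs, and they list the dependence on fatness and on dimension as limitations.

Classical algorithms do much better. They need $O(\varepsilon^{-(d-1)/2})$ points for a kernel of any input, $O(1/\varepsilon)$ points for the minimum enclosing ball, and two for the diameter. However, their outputs jump as the input moves. The question we study is: *how many points are needed if they must depend continuously, or with a given Lipschitz constant, on the input?* A lower bound here applies to every continuous architecture, whatever its depth or number of parameters.

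**New work.** Table 1 gives the answer for fixed $d\ge2$. To our knowledge, the bounds that separate its last two columns from the unrestricted one are new.

Table 1: Optimal number of output points. Here $n=d-1$, $\varepsilon$ is small, $\alpha\le1/2$, and $L\ge L_0(d)$. The unrestricted bounds are classical.

| Target | Unrestricted | Continuous | $L$-Lipschitz |
|---|---|---|---|
| Kernel; width | $\Theta(\varepsilon^{-n/2})$ | $\Theta(\varepsilon^{-n})$ | $\Theta(\varepsilon^{-n})$ |
| Enclosing ellipsoid volume | $\le d(d+3)/2$ | $\Theta(\varepsilon^{-n})$ | $\Theta(\varepsilon^{-n})$ |
| Kernel, $\alpha$-fat inputs | $\Theta(\varepsilon^{-n/2})$ | $\Theta(\varepsilon^{-n/2})$ | $\Theta(\varepsilon^{-n/2}+((1+\alpha L)\varepsilon)^{-n})$ |
| Diameter; enclosing ball radius | $2$; $\le d+1$ | $\Theta(\varepsilon^{-n/2})$ | $\Theta(\varepsilon^{-n/2}+(L\varepsilon)^{-n})$ |

**Kernels without fatness.** In Section 3 we remove $\alpha$ from the size bound of [1], and show that the remaining exponent $d-1$ is forced by continuity. The construction also gives an approximate John ellipsoid that is Lipschitz on all compact convex sets, including degenerate ones.

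**Size against sensitivity.** In Section 4 we show that fatness and Lipschitz constant matter only through the product $\alpha L$. Reaching the classical size requires $L=\Omega(1/(\alpha\sqrt\varepsilon))$.

**Coresets for a single measure.** In Section 5 we show that, in every dimension, a continuous coreset for diameter or enclosing ball needs as many points as a covering of the sphere. For these problems, the strategy of [1] of taking soft extreme points in fixed directions is essentially optimal.

**Related work.** Agarwal, Har-Peled and Varadarajan [2] introduced $\varepsilon$-kernels. Constructions of optimal size [3, 4] project an outer net onto the hull, following Dudley [5] and Bronshtein and Ivanov [6]. Our Lemma A.4 is a smoothed version of that idea. The small coresets for balls and ellipsoids are due to Bădoiu and Clarkson [7] and John [8].

The stable kernels of Agarwal, Phillips and Yu [9] limit how many points change after an insertion or deletion, but not how far they move. Closer in spirit, Meulemans, Verbeek and Wulms [10] use a degree argument to rule out continuous, stateless choices of orientation for approximately optimal strips and boxes. Rieger [11] approximates convex bodies by extreme points in fixed directions. His projectors are multivalued, and his Example 8 shows that a blunt vertex can move far while the hull barely changes. Several of our lower bounds exploit this effect.

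Lipschitz selection of *one* point of a convex set is classical; see Shvartsman [12] for Steiner-type points. Lipschitz retractions onto a varying convex set appear in the parametrization theorem of Ornelas [13]. Applied to a fixed grid, they give Lipschitz kernels of size $O((\alpha\varepsilon)^{-d})$. Our Lemma A.5 uses the index method for symmetric product maps of Maxwell and Masih [14, 15].

## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $n=d-1$, and $B$ is the Euclidean unit ball. The positive constants $c,C$ depend only on $d$ and may change from line to line. We write $\mathcal K^d$ for the nonempty compact convex subsets of $\mathbb R^d$, with Hausdorff distance $d_H$. Put $h_K(u)=\max_{p\in K}\langle u,p\rangle$ and $\mathsf w_u(K)=h_K(u)+h_K(-u)$.

As in [1], $P$ is **$\alpha$-fat** if some translate of its convex hull $\mathrm{CH}(P)$ lies between $[-\alpha,\alpha]^d$ and $[-1,1]^d$.

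**Definition 2.1** (Summaries). *A $k$-point summary $Q$ assigns to each finite tuple $P$ in $\mathbb R^d$ a tuple $Q(P)$ of $k$ points of $\mathrm{CH}(P)$. Its error $\mathrm{err}(Q,P)$ is the least $\varepsilon\ge0$ such that $\mathsf w_u(Q(P))\ge(1-\varepsilon)\mathsf w_u(P)$ for all $u$, that is, such that $Q(P)$ is a relaxed $\varepsilon$-kernel. We call $Q(P)$ a relaxed $\varepsilon$-coreset for a measure $\mu$ if $\mu(Q(P))\ge(1-\varepsilon)\mu(P)$.*

Since $Q(P)\subseteq\mathrm{CH}(P)$,
$$\mathrm{err}(Q,P)\le\varepsilon\ \Longrightarrow\ h_P(u)-h_{Q(P)}(u)\le\varepsilon\,\mathsf w_u(P)\ \text{ for all }u\ \Longrightarrow\ \mathrm{err}(Q,P)\le2\varepsilon. \tag{1}$$

**Definition 2.2** (Regularity). *A summary is*

- ***continuous*** *if, for each $N$, the set $Q(P)$ is a continuous function of $P\in(\mathbb R^d)^N$ in Hausdorff distance;*
- ***$L$-stable*** *if, whenever each input point moves by at most $\delta$, the old and new outputs can be matched bijectively within distance $L\delta$;*
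- ***$L$-Lipschitz*** *if each output point is an $L$-Lipschitz function of $\mathrm{CH}(P)$ with respect to $d_H$.*

Each condition implies the one before it. Our bounds involving $L$ use the strong notion for constructions and the weaker, unordered one for lower bounds. All hard instances lie in $[-1,1]^d$.

The relaxation in [1] is what makes continuity possible. Tuples with distinct entries form a connected set, so a continuous summary consisting of input points would always choose the same indices there. For $N>k$ it would omit some point no matter how far away that point is.

**Motivating example.** Place about $1/\varepsilon$ equally spaced points on a horizontal segment, and raise one of them to height $t>0$. The hull is a triangle, so three points form an exact kernel. Every relaxed kernel must contain a point near the apex. As $t\to0$, the inputs converge to the same flat configuration, whichever point was raised. On that configuration a continuous summary must therefore have a point near *every* possible apex.

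## 3 Continuous relaxed $\varepsilon$-kernels

### 3.1 A lower bound

The example extends to all dimensions and to individual measures. Proofs for this section are in Appendix A.2.

**Theorem 3.1.** *Let $0<\varepsilon\le1/6$, and let $\mu$ be the width $\min_{|u|=1}\mathsf w_u$ or the volume of the minimum enclosing ellipsoid. If a continuous $k$-point summary gives a relaxed $\varepsilon$-coreset for $\mu$ on all full-dimensional inputs, then $k\ge c\,\varepsilon^{-(d-1)}$. In particular, this bound holds for relaxed $\varepsilon$-kernels.*

### 3.2 A Lipschitz construction without fatness

**Theorem 3.2.** *For every $0<\varepsilon\le1$ there is a $C$-Lipschitz summary with at most $C\varepsilon^{-(d-1)}$ points and error at most $\varepsilon$ on every input. It is defined on all of $\mathcal K^d$.*

Width and ellipsoid volume are faithful measures, so Theorem 3.1 is tight in each case. Theorem 3.2 also covers the lifted point sets produced by linearization. For example, the annulus lifting in [1, Appendix A.2] has a constant coordinate, so its image is never fat.

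The usual way to remove fatness is to make the body round by an affine map. This magnifies perturbations by $1/\alpha$, so it does not give a Lipschitz bound. Instead, we place grids in the coordinate projections of the body and lift them to the boundary. The lift is made Lipschitz by modifying it wherever the boundary is steep. The main geometric step, Lemma A.3, shows that every cap contains a large patch that is not steep in some coordinate direction. The grids come from the next theorem, which is proved by the same induction.

**Theorem 3.3** (Lipschitz approximate John ellipsoid). *For each $d\ge1$ there are $R=R(d)$ and $C$-Lipschitz maps $K\mapsto o(K)\in\mathbb R^d$ and $K\mapsto A(K)$ on $\mathcal K^d$, with $A(K)$ symmetric positive semidefinite, such that*
$$o(K)+A(K)B\ \subseteq\ K\ \subseteq\ o(K)+R\,A(K)B .$$

## 4 The trade-off between size, error and sensitivity

On fat inputs, a larger Lipschitz constant allows a smaller kernel. Set $m=k^{1/(d-1)}$ and
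$$\mathcal E(k,L,\alpha)=\frac1{m^2}+\frac1{m(1+\alpha L)} .$$

**Theorem 4.1.** *There is $L_0=L_0(d)$ such that the following hold for all $k\ge1$.*

*(a) For $L\ge L_0$ there is an $L$-Lipschitz $k$-point summary, defined on inputs of diameter at most $2\sqrt d$, whose error on $\alpha$-fat inputs is at most $C\,\mathcal E(k,L,\alpha)$, simultaneously for all $\alpha\ge0$.*

*(b) For $L>0$ and $0<\alpha\le1/2$, every $k$-point summary that is $L$-stable on $\alpha$-fat inputs has error at least $c\,\mathcal E(k,L,\alpha)$ on some $\alpha$-fat input with at most $Ck$ points.*

Intuitively, the apex of a tent of slope $\theta$ can travel at speed $1/\theta$ while the sample points on the tent move at unit speed. If $\theta\ll1/L$, the apex outruns every output point. A fixed-point count then shows that each output point can serve only a small set of apex positions. The proof is in Appendix A.3.

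The optimal trade-off is attained by networks of bounded model complexity.

**Corollary 4.2.** *Let $k\ge1$, $\alpha>0$ and $L\ge\sqrt d\,L_0$. There is a network, consisting of a pointwise linear layer, max pooling and a ReLU MLP, that computes an $L$-Lipschitz $k$-point summary with error at most $C\,\mathcal E(k,L,\alpha)$ on all $\alpha$-fat $P\subseteq[-1,1]^d$. Its size does not depend on $|P|$.*

## 5 Continuous coresets for diameter and enclosing ball

Let $\mathcal N_d(\tau)$ be the least number of unit vectors $w_j$ such that every unit vector $u$ satisfies $\max_j|\langle w_j,u\rangle|\ge\tau$. In this section $\mu$ is the diameter or the radius of the minimum enclosing ball. Proofs are in Appendix A.4.

**Theorem 5.1.** *For every $d\ge2$ and $0<\varepsilon<1$, the least size $k$ of a continuous summary that always gives a relaxed $\varepsilon$-coreset for $\mu$ satisfies*
$$(2\varepsilon-\varepsilon^2)^{-(d-1)/2}\ \le\ \mathcal N_d(1-\varepsilon)\ \le\ k\ \le\ 2\,\mathcal N_d(\tau)\qquad\text{for all }\tau\in(1-\varepsilon,1).$$

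There are no hidden constants, and the lower bound is exponential in $d$ for every fixed $\varepsilon<1$. The proof interpolates between many candidate diameters. The KKM lemma then produces one input on which the summary must represent all of them.

**Theorem 5.2.** *For $L\ge L_0(d)$ and $0<\varepsilon<1$, the least size of an $L$-Lipschitz summary that always gives a relaxed $\varepsilon$-coreset for $\mu$ is $\Theta(\varepsilon^{-(d-1)/2}+(L\varepsilon)^{-(d-1)})$. The same holds for $L$-stable summaries.*

Thus, in fixed dimension, a stable coreset for the diameter alone is as large as a stable kernel for inputs of constant fatness.

## 6 Conclusion and Limitations

We determined the optimal size of continuous and Lipschitz relaxed kernels, and of relaxed coresets for four extent measures. Apart from Theorem 5.1, our bounds treat $d$ as fixed, and the constants from the induction, including $L_0$, grow very quickly with $d$. The lower bounds involving $L$ compare outputs by matching, and we do not determine the trade-off when output sets are compared by Hausdorff distance. The network in Corollary 4.2 is large and is not the Sumformer of [1]. All results are worst-case, and we make no claim about training.

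## A Technical Appendices

When two sets $K,K'$ are compared, $\delta=d_H(K,K')$ and primes mark quantities belonging to $K'$.

### A.1 Auxiliary lemmas

Let $\pi_K$ be the nearest-point map onto $K$, which is 1-Lipschitz. For $t\ge1$ and $\xi$ uniform in $B$, define the smoothed projection
$$\rho_t(K,y)=\mathbb E\,\pi_K\big(y+\mathrm{dist}(y,K)\,\xi/t\big).$$
It lies in $K$, and equals $y$ when $y\in K$.

**Lemma A.1.** $|\rho_t(K,y)-\rho_{t'}(K',y')|\le4dt\,\delta+2|y-y'|+\mathrm{dist}(y',K')\,|t-t'|$.

*Proof.* Change $K$, then $y$, then $t$. The last two changes give the last two terms, since $\pi_{K'}$ and $\mathrm{dist}(\cdot,K')$ are 1-Lipschitz.

For the first change, assume by symmetry that $D=\mathrm{dist}(y,K)\ge\mathrm{dist}(y,K')$. Both outputs are within $2D$ of $y$, so we are done if $D\le\delta$. Otherwise put $s=D/t$. Changing the averaging radius in $\rho_t(K',y)$ to $s$ costs at most $\delta$. Next, $\pi_K-\pi_{K'}=\nabla f$ for the $C^1$ function
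$$f=\tfrac12\big(\mathrm{dist}(\cdot,K')^2-\mathrm{dist}(\cdot,K)^2\big).$$
On $y+sB$ both distances are at most $2D$ and differ by at most $\delta$, so $|f|\le2D\delta$. The divergence theorem gives $|\mathbb E\nabla f(y+s\xi)|\le(d/s)\,2D\delta=2dt\delta$. $\square$

Let $\Lambda=4d^{3/2}$. For $e\in\{\pm e_1,\dots,\pm e_d\}$, a superscript $e$ denotes orthogonal projection onto $e^\perp$. For $x\in e^\perp$ define the lift
$$\mathrm{up}_e(K,x)=x+e\cdot\max_{p\in K}\big(\langle p,e\rangle-\Lambda|p^e-x|\big).$$

**Lemma A.2.** *We have $|\mathrm{up}_e(K,x)-\mathrm{up}_e(K',x')|\le(1+\Lambda)(\delta+|x-x'|)$. If $K$ has an outer unit normal $\nu$ at $b$ with $\langle\nu,e\rangle\ge1/\Lambda$, then $\mathrm{up}_e(K,b^e)=b$.*

*Proof.* The expression being maximized is $(1+\Lambda)$-Lipschitz in $p$ and $\Lambda$-Lipschitz in $x$, which gives the first claim. For $p\in K$, the inequality $\langle\nu,p-b\rangle\le0$ implies $\langle\nu,e\rangle\langle e,p-b\rangle\le|p^e-b^e|$. Hence $\langle e,p-b\rangle\le\Lambda|p^e-b^e|$, and the maximum is attained at $p=b$. $\square$

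### A.2 Proofs from Section 3

**Proof of Theorem 3.1.** Let $S=\mathrm{CH}(0,e_1,\dots,e_n)\subset\mathbb R^n$. Choose a set $X$ of at least $c\varepsilon^{-n}$ interior points of $S$ that is $7\varepsilon$-separated in $\ell_\infty$. Let $P_0$ list the vertices of $S$ and the points of $X$, all at height $0$. For $a\in X$, obtain $P_{a,t}$ by raising $(a,0)$ to $(a,t)$. Its hull $T$ is a simplex. We claim that, for small $t>0$, some output point has height at least $(1-3\varepsilon)t$.

*Width.* Suppose $S$ contains the ball of radius $r$ about $a$, and $t\le r$. For a unit vector $u=(u',u_d)$ with $u_d\ge0$, we have $\mathsf w_u(T)\ge tu_d+r|u'|\ge t$. So the output has width at least $(1-\varepsilon)t$, in particular in the vertical direction.

*Ellipsoid volume.* Map $T$ affinely to a regular simplex inscribed in $B$, with apex $v_0$, base vertices $v_i$ and height $H=1+1/d$. Its minimum enclosing ellipsoid is $B$. Put $\eta=3\varepsilon$ and $\beta=\eta(1-\eta)\ge3\varepsilon/2$. If the claim fails, the output lies in the hull of the base and the points $z_i=(1-\eta)v_0+\eta v_i$. We have $|z_i|^2=1-2\beta H$, so $|z_i|\le1-\beta H$. Stretching heights above the base by a factor $1+\beta$ therefore keeps the output in $B$. So the output lies in an ellipsoid of volume $\mathrm{vol}(B)/(1+\beta)<(1-\varepsilon)\mathrm{vol}(B)$, a contradiction.

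A point of $T$ of height at least $(1-3\varepsilon)t$ is horizontally within $3\varepsilon$ of $a$ in $\ell_\infty$. Letting $t\to0$, continuity gives a point of $Q(P_0)$ within $3\varepsilon$ of each $a\in X$. These points are distinct, so $k\ge|X|$. $\square$

The construction rests on the following lemma.

**Lemma A.3.** *Let $K\in\mathcal K^d$ have nonempty interior, let $u$ be a unit vector, and let $0<\eta\le1$. Consider the cap*
$$Z=\{p\in K:\langle u,p\rangle\ge h_K(u)-\eta\,\mathsf w_u(K)\}.$$
*There are a translate $T\subseteq K$ of $\frac\eta2K$ and a signed coordinate vector $e$ such that $\mathrm{up}_e(K,x)\in Z$ for all $x\in T^e$.*

*Proof.* Let $v$ maximize $\langle u,\cdot\rangle$ on $K$, so that $v+\eta(K-v)\subseteq Z$. Let $z+rB$ be a largest ball in $Z$, and set
$$T=\tfrac12z+\tfrac12\big(v+\eta(K-v)\big).$$
By convexity, $T+\frac r2B\subseteq Z$.

By John's theorem [8], $Z$ contains an ellipsoid whose $d$-fold dilate about its center contains $Z$. Its shortest semi-axis has length at most $r$, so $\mathsf w_w(Z)\le2dr$ for some unit vector $w$. Choose $e$ with $|\langle e,w\rangle|\ge1/\sqrt d$, with its sign chosen so that $\langle e,u\rangle\ge0$.

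Fix $p\in T$, and let $b=p+\lambda e$ be the last point of $K$ on the ray from $p$ in direction $e$. Since $\langle e,u\rangle\ge0$, we have $b\in Z$. The width bound then gives $\lambda\le2d^{3/2}r$. Let $\nu$ be an outer unit normal of $K$ at $b$. As $p+\frac r2B\subseteq K$,
$$\lambda\langle\nu,e\rangle=\langle\nu,b-p\rangle\ge r/2 .$$
Thus $\langle\nu,e\rangle\ge1/\Lambda$, and Lemma A.2 gives $\mathrm{up}_e(K,p^e)=b\in Z$. $\square$

**Proof of Theorems 3.2 and 3.3.** In dimension one, Theorem 3.3 holds with the midpoint and half-length of the interval. We proceed by induction.

*Step 1: ellipsoids in dimension $d-1$ give kernels in dimension $d$.* Let $\eta=\varepsilon/2$, and let $o,A,R$ be given by Theorem 3.3 in $e^\perp$. For each signed coordinate vector $e$, fix an $\frac\eta2$-net of the ball of radius $R$ in $e^\perp$, of size at most $C\varepsilon^{-n}$. For each net point $z$, output
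$$q_{e,z}(K)=\rho_1\Big(K,\ \mathrm{up}_e\big(K,\ o(K^e)+A(K^e)z\big)\Big).$$
These points lie in $K$. Since $|z|\le R$, Lemmas A.1 and A.2 show that they are $C$-Lipschitz, with $C$ independent of $\varepsilon$.

Suppose $K$ has nonempty interior. Given $u$, take $Z,T,e$ from Lemma A.3. The set $T^e\subseteq K^e$ is a translate of $\frac\eta2K^e$. It therefore contains a translate of $\frac\eta2A(K^e)B$, whose center can be written as $o(K^e)+A(K^e)z_0$ with $|z_0|\le R$. A net point $z$ with $|z-z_0|\le\eta/2$ satisfies $o(K^e)+A(K^e)z\in T^e$. Its lift lies in $Z\subseteq K$, so $\rho_1$ leaves it unchanged. Hence
$$h_K(u)-\max_{e,z}\langle u,q_{e,z}(K)\rangle\le\eta\,\mathsf w_u(K).$$
Both sides are continuous in $K$, so the inequality extends to degenerate $K$. By (1), the error is at most $\varepsilon$.

*Step 2: kernels in dimension $d$ give ellipsoids in dimension $d$.* Let $q_1,\dots,q_k$ be the points from Step 1 with $\varepsilon=1/2$, so that $k\le C$. Let $o$ be their mean, let $V$ be the matrix with columns $q_j-o$, and put $A=\frac1k(VV^{\mathsf T})^{1/2}$. The Araki–Yamagami inequality [16],
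$$\|(VV^{\mathsf T})^{1/2}-(WW^{\mathsf T})^{1/2}\|_F\le\sqrt2\,\|V-W\|_F,$$
shows that $A$ is $C$-Lipschitz.

Every point of $o+AB$ has the form $o+Vz$ with $z\in\mathbb R^k$ and $|z|\le1/k$. If $\bar z$ is the mean of the entries of $z$, then
$$o+Vz=\sum_j(1/k+z_j-\bar z)\,q_j .$$
This is a convex combination because $|z_j-\bar z|\le|z|$. So $o+AB\subseteq K$. Conversely,
$$h_K(u)-\langle u,o\rangle\le\mathsf w_u(K)\le4\max_j|\langle u,q_j-o\rangle|\le4|V^{\mathsf T}u|=4k|Au|,$$
so $K\subseteq o+4kAB$. $\square$

For completeness, we verify that these kernels are coresets for the measures in Theorem 3.1. For width this is immediate. For ellipsoid volume, take a relaxed $\gamma$-kernel $Q$ of a full-dimensional $K$ with $\gamma\le1/2$, and place the centroid of $\mathrm{CH}(Q)$ at the origin. Minkowski's bound $\mathsf w_u(Q)\le(d+1)h_Q(u)$ and (1) give $K\subseteq(1+2(d+1)\gamma)\,\mathrm{CH}(Q)$. So $\gamma=c\varepsilon$ suffices.

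### A.3 Proofs from Section 4

We first prove a trade-off for error measured relative to the diameter.

**Lemma A.4.** *For $0<s\le1$ there are at most $Cs^{-n}$ functions $g_j(K,t)\in K$, defined for $K\in\mathcal K^d$ and $1\le t\le1/s$, such that*

*(i) $|g_j(K,t)-g_j(K',t')|\le C\big(t\delta+\mathrm{diam}(K')\,|t-t'|\big)$;*

*(ii) $h_K(u)-\max_j\langle u,g_j(K,t)\rangle\le C(s/t)\,\mathrm{diam}(K)$ for all unit vectors $u$.*

*Proof.* Let $D=\mathrm{diam}(K)$ and $\lambda=stD\le D$. For each signed coordinate vector $e$, and each $z$ in a fixed $s$-net of the ball of radius 2 in $e^\perp$, put
$$y=\mathrm{up}_e\big(K+\lambda B,\ o(K)^e+Dz\big),\qquad g_{e,z}(K,t)=\rho_t(K,y).$$

We have $|D-D'|\le2\delta$ and $|\lambda-\lambda'|\le2\delta+D'|t-t'|$. By Lemma A.2, $|y-y'|\le C(\delta+D'|t-t'|)$. The definition of the lift also gives $\mathrm{dist}(y',K')\le CD'$. Now (i) follows from Lemma A.1.

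For (ii), assume $D>0$. Let $v$ maximize $\langle u,\cdot\rangle$ on $K$, and choose $e$ with $\langle u,e\rangle\ge1/\sqrt d$. The body $K+\lambda B$ has outer normal $u$ at $y_*=v+\lambda u$, and $|y_*-o(K)|\le2D$. By Lemma A.2, some net point gives $|y-y_*|\le CsD$. The averaging radius is then $\mathrm{dist}(y,K)/t\le(\lambda+CsD)/t\le CsD$. So every point $x$ of the averaging ball satisfies $|x-y_*|\le CsD$.

For $p=\pi_K(x)$ we have $\langle x-p,v-p\rangle\le0$. Substituting $x-p=(x-y_*)+\lambda u+(v-p)$ gives
$$\lambda\langle u,v-p\rangle\le|x-y_*|\,|v-p|-|v-p|^2\le\tfrac14|x-y_*|^2 .$$
Thus $\langle u,v-p\rangle\le Cs^2D^2/\lambda=CsD/t$. Averaging over $x$ proves (ii). $\square$

**Proof of Theorem 4.1(a).** Fix $0<s\le1$ and $\ell\ge1$. Take $o,A,R$ from Theorem 3.3, and let $\sigma$ be the least eigenvalue of $A$. Then $\sigma$ is $C$-Lipschitz, $\|A\|\le\sqrt d$, and $\sigma\ge\alpha/R$ on $\alpha$-fat inputs. Define
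$$\chi=\min(1,\ell\sigma),\qquad t=\min\big(1/s,\max(1,\ell\sigma)\big).$$
Both are $C\ell$-Lipschitz, and $\chi t\le\ell\sigma$.

If $\sigma>0$, put $\widetilde K=A^{-1}(K-o)$, so that $B\subseteq\widetilde K\subseteq RB$, and set
$$q_j(K)=o+\chi A\,g_j(\widetilde K,t)\in K .$$
If $\sigma=0$, set $q_j(K)=o$. The summary consists of these points together with those of Theorem 3.2 for $\varepsilon=s$. It has at most $C_1s^{-n}$ points, with $C_1=C_1(d)$.

*Lipschitz constant.* Assume $\sigma\le\sigma'$. If $\sigma=0$, then $|q_j-q_j'|\le C\delta+C\chi'\le C\ell\delta$.

Suppose $\sigma>0$. If $o+Ax\in K$ and $o'+A'x'\in K'$ are within $\delta$ of each other, then
$$|A(x-x')|\le\delta+|o-o'|+R\|A-A'\|\le C\delta.$$
Hence $d_H(\widetilde K,\widetilde K')\le C\delta/\sigma$. By Lemma A.4(i),
$$|q_j-q_j'|\le|o-o'|+R\|\chi A-\chi'A'\|+C\chi\,(t\delta/\sigma+\ell\delta)\le C\ell\delta .$$
So the summary is $L_0\ell$-Lipschitz for a suitable $L_0(d)$, which we take to be at least the Lipschitz constant of $o$. Set $\ell=L/L_0$.

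*Error.* Suppose $\ell\sigma\ge1$. Then $\chi=1$ and $\ell\sigma\ge(1+\alpha\ell)/(1+R)$. The error is affine invariant and $\widetilde K$ has all widths at least 2, so Lemma A.4(ii) bounds the error by
$$Cs/t\le C\big(s^2+s/(1+\alpha\ell)\big).$$
If instead $\ell\sigma<1$, then $\alpha\ell<R$. The points from Theorem 3.2 give error at most $s\le(1+R)s/(1+\alpha\ell)$.

For $k\ge C_1$, take $s=(C_1/k)^{1/n}$ and repeat points to reach exactly $k$. For $k<C_1$ we have $\mathcal E\ge c$, so $k$ copies of $o$ suffice. $\square$

For the lower bound, let $I=[-1,1]^n$ with the $\ell_\infty$ metric. Let $\mathrm{Sym}^kY=Y^k/S_k$ be the space of $k$-point multisets in $Y$, with the $\ell_\infty$ bottleneck matching distance.

**Lemma A.5.** *If $F:I\to\mathrm{Sym}^k(\mathrm{int}\,I)$ is $\frac12$-Lipschitz, then at most $k$ points $a$ satisfy $a\in F(a)$.*

For ordered tuples of contractions this is just uniqueness of fixed points. The unordered case uses a degree argument.

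*Proof.* Let $Y=\mathbb R^n\setminus\{0\}$, and let $\omega\in H^{n-1}(Y;\mathbb Q)$ take the value 1 on $\partial I$. The rational cohomology of $Y^k/S_k$ is the $S_k$-invariant part of that of $Y^k$ [17, Chapter III]. So $\sum_j\mathrm{pr}_j^*\omega$ descends to a class $\Omega$ on $\mathrm{Sym}^kY$.

For a cube $J$ and a continuous map $G:\partial J\to\mathrm{Sym}^kY$, call $\langle G^*\Omega,[\partial J]\rangle$ the degree of $G$. It is a homotopy invariant. If $G$ splits into $k$ continuous maps, it is the sum of their ordinary degrees.

Away from the fixed points of $F$, define $G(a)=\{a-q:q\in F(a)\}$. On $\partial I$, the homotopy $\{a-\tau q:q\in F(a)\}$, $0\le\tau\le1$, shows that $G$ has degree $k$.

Let $a_0$ be a fixed point. Take a cube $J\subset\mathrm{int}\,I$ of radius $r$ about $a_0$, so small that all points of $F(a_0)$ other than $a_0$ are farther than $2r$ from $a_0$. Let $a\in J\setminus\{a_0\}$ and $0\le\tau\le1$. Each point of $F(a_0+\tau(a-a_0))$ is within $\frac12\|a-a_0\|_\infty$ of a point of $F(a_0)$, and so differs from $a$. Thus $a_0$ is isolated, and $G|_{\partial J}$ is homotopic to $a\mapsto\{a-q:q\in F(a_0)\}$. Its degree is the multiplicity of $a_0$ in $F(a_0)$, which is at least 1.

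The fixed points form a closed discrete set, so there are finitely many. Choose their cubes disjoint. In the complement of the fixed points, $\partial I$ is homologous to the sum of the boundaries of these cubes. The local degrees therefore sum to $k$. $\square$

From now on, let $M=\lfloor m\rfloor+1\le2m$ and $\Gamma=I\cap\frac1M\mathbb Z^n$. Note that $k<|\Gamma|\le Ck$.

**Lemma A.6.** *If $F:I\to\mathrm{Sym}^k\mathbb R^n$ is $\frac14$-Lipschitz, then some $a\in\Gamma$ is at $\ell_\infty$-distance more than $1/(8m)$ from every point of $F(a)$.*

*Proof.* Let $\phi:\mathbb R\to(-1,1)$ equal $j/M$ on the interval of radius $1/(4M)$ about $j/M$, for each integer $|j|<M$. Interpolate linearly between these intervals and extend by constants. Then $\phi$ is 2-Lipschitz, so applying it to every coordinate of $F$ gives a map satisfying the hypothesis of Lemma A.5. If the conclusion failed, this map would fix all $(2M-1)^n>k$ interior points of $\Gamma$. $\square$

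**Proof of Theorem 4.1(b).** Let $\varepsilon$ be the largest error on the inputs below.

*The term involving $L$.* Put $\theta=\alpha/(4(1+\alpha L))$. For $a\in I$, let
$$f_a(x)=2\alpha-\theta\|x-a\|_\infty,$$
which takes values in $[\alpha,2\alpha]$ on $I$. Let $P_a$ list the points $(x,f_a(x))$ for $x\in\Gamma$ and the points $\{\pm1\}^n\times\{-\alpha\}$. This input is $\alpha$-fat. Corresponding points of $P_a$ and $P_b$ are within $\theta\|a-b\|_\infty$. Since $L\theta\le1/4$, the horizontal projection $F(a)$ of $Q(P_a)$ is $\frac14$-Lipschitz.

For $a\in\Gamma$, the top of $P_a$ has height $2\alpha$ and the vertical width is $3\alpha$. By (1), some output $(x,z)$ has $z\ge2\alpha-3\alpha\varepsilon$. Concavity of $f_a$ gives $z\le f_a(x)$, so
$$\|x-a\|_\infty\le3\alpha\varepsilon/\theta=12\varepsilon(1+\alpha L).$$
Lemma A.6 now yields $\varepsilon\ge1/(96\,m(1+\alpha L))$.

*The classical term.* Let $f(x)=1-|x|^2/(2n)$. Let $P$ list the points $(x,f(x))$ for $x\in\Gamma$ and the points $\{\pm1\}^n\times\{-1\}$. This input is $\frac12$-fat. For $a\in\Gamma$, the functional $\varphi_a(x,z)=z+\langle a,x\rangle/n$ varies by at most 4 on $\mathrm{CH}(P)$, where it satisfies
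$$\varphi_a(x,z)\le\varphi_a(a,f(a))-|x-a|^2/(2n).$$
By (1), some output has $|x-a|^2\le8n\varepsilon$. Since $|\Gamma|>k$, one output serves two grid points. Hence $2\sqrt{8n\varepsilon}\ge1/M$, and $\varepsilon\ge1/(128\,nm^2)$. $\square$

**Proof of Corollary 4.2.** Take $q_j$ from Theorem 4.1(a) with constant $L'=L/\sqrt d$. Put $\gamma=1/m^2$ and $\bar q_j=(1-\gamma)q_j+\gamma o$, which is $L'$-Lipschitz. If $K$ is $\alpha$-fat, the ball of radius $\gamma\alpha/R$ about $\bar q_j$ lies in $(1-\gamma)q_j+\gamma K$. Any approximations to the $\bar q_j$ within this radius therefore lie in $K$ and increase the error by at most $2\gamma$.

Fix a $\beta$-net $\{u_i\}$ of the sphere and a finite $\beta$-net $\{K_l\}$ of the compact convex subsets of the cube. The vector $z(K)=(h_K(u_i))_i$ is computed by a linear layer and max pooling, and
$$\delta-2\sqrt d\,\beta\le\|z(K)-z(K')\|_\infty\le\delta.$$
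Following McShane's extension formula, replace each coordinate $f$ of $\bar q_j$ by
$$\hat f(K)=\min_l\big(f(K_l)+L'\|z(K)-z(K_l)\|_\infty\big).$$
This is a ReLU network in $z(K)$. It is $L'$-Lipschitz, and $|\hat f-f|\le2\sqrt d\,L'\beta$. So each output point is $L$-Lipschitz, and a small enough $\beta$ completes the proof. $\square$

### A.4 Proofs from Section 5

We use the KKM lemma [18] in the following form. Suppose $X_1,\dots,X_N$ are closed subsets of the probability simplex in $\mathbb R^N$, and each $x$ in the simplex belongs to some $X_i$ with $x_i>0$. Then $\bigcap_iX_i\ne\emptyset$.

We also use a simple observation. If $P\subseteq B$ contains two antipodal unit vectors, then every relaxed $\varepsilon$-coreset for $\mu$ has a point of norm at least $1-\varepsilon$.

**Proof of Theorem 5.1.** *Lower bound.* Put $\tau_0=1-\varepsilon$, and fix unit vectors $u_1,\dots,u_N$. For $x$ in the probability simplex, let $P(x)$ list the $2N$ points $\pm(x_i/\|x\|_\infty)u_i$. Define
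$$X_i=\big\{x:\ \text{some }q\in Q(P(x))\text{ has }|q|\ge\tau_0\text{ and }|\langle q,u_i\rangle|\ge\tau_0|q|\big\}.$$
These sets are closed, by continuity of $Q$.

For each $x$, some output $q$ has $|q|\ge\tau_0$. Since $q\in\mathrm{CH}(P(x))$,
$$\tau_0|q|\le\langle q,q\rangle\le\max_i\frac{x_i}{\|x\|_\infty}|\langle q,u_i\rangle| .$$
A maximizing index has $x_i>0$ and $x\in X_i$. By the KKM lemma, a single $x$ lies in every $X_i$. Normalizing the nonzero points of $Q(P(x))$, and repeating some if needed, gives $k$ unit vectors $w_j$ with $\max_j|\langle w_j,u_i\rangle|\ge\tau_0$ for all $i$.

Apply this to the initial segments of a dense sequence in the sphere, and pass to a convergent subsequence of the tuples $(w_j)$. This gives $k\ge\mathcal N_d(\tau_0)$.

The spherical cap $\{u:\langle w,u\rangle\ge\tau_0\}$ lies in a half-ball of radius $\sqrt{1-\tau_0^2}$ with the same base. By monotonicity of surface area for convex sets, this cap and its antipode cover at most a fraction $(1-\tau_0^2)^{n/2}$ of the sphere. Hence $\mathcal N_d(\tau_0)\ge(2\varepsilon-\varepsilon^2)^{-n/2}$.

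*Upper bound.* We adapt Algorithm 1 of [1], using the diameter $D$ of $P$ as the threshold scale. Let $W$ consist of the vectors defining $\mathcal N_d(\tau)$ and their negatives, and put $\gamma=(\tau-\tau_0)/2$. For $w\in W$, let $q_w$ be the average of the input points with weights proportional to
$$\max\big(0,\ \langle w,p_i\rangle-h_P(w)+\gamma D\big).$$
If $D=0$, output the common input point. The map is continuous where $D>0$ because the weights have positive sum. It is continuous where $D=0$ because $q_w\in\mathrm{CH}(P)$. By construction, $\langle w,q_w\rangle\ge h_P(w)-\gamma D$.

For a diametral pair $p,p'$, choose $w\in W$ with $\langle w,p-p'\rangle\ge\tau D$. Then $|q_w-q_{-w}|\ge(\tau-2\gamma)D=\tau_0D$.

Now let $r\ge D/2$ be the enclosing radius of $P$, and let $z$ be any center. Some $p\in P$ has $|p-z|\ge r$, so $\langle w,p-z\rangle\ge\tau r$ for some $w\in W$. Then $|q_w-z|\ge\tau r-\gamma D\ge\tau_0r$. $\square$

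**Proof of Theorem 5.2.** *Upper bound.* Apply Lemma A.4 with $t=\min(L/L_0,\varepsilon^{-1/2})$ and $s=c\varepsilon t$, enlarging $L_0$ if necessary. Then $1\le t\le1/s$, and the summary is $L$-Lipschitz with at most $C(\varepsilon t)^{-n}$ points. For small $c$, its hull is within Hausdorff distance $\frac\varepsilon2\mathrm{diam}(P)$ of $\mathrm{CH}(P)$. This preserves both measures up to a factor $1-\varepsilon$.

*Lower bound.* Theorem 5.1 gives $k\ge(2\varepsilon)^{-n/2}$. For the other term, let $u(a)=(a,1)/|(a,1)|$ for $a\in I$. Given $0<\theta\le1$, define the norm
$$\|p\|_a=|p|+\theta\,\mathrm{dist}\big(p,\mathbb Ru(a)\big).$$
Let $P_a$ list the points $\pm u(x)/\|u(x)\|_a$ for $x\in\Gamma$. Corresponding points of $P_a$ and $P_b$ are within $\theta|u(a)-u(b)|\le C\theta\|a-b\|_\infty$.

For $a\in\Gamma$, the input $P_a\subseteq B$ contains $\pm u(a)$, so some output $q$ has $|q|\ge1-\varepsilon$. By convexity $\|q\|_a\le1$, so $\mathrm{dist}(q,\mathbb Ru(a))\le\varepsilon/\theta$. It follows that $q$ is within $3\varepsilon/\theta$ of $u(a)$ or $-u(a)$.

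The map
$$\psi(q)=\frac{q_d\,(q_1,\dots,q_n)}{\max(q_d^2,\,1/d)}$$
is $C$-Lipschitz on $B$ and satisfies $\psi(\pm u(a))=a$. Take $\theta=c/(1+L)$ with $c$ small. Then $L$-stability makes $F(a)=\psi(Q(P_a))$ a $\frac14$-Lipschitz map, and every $a\in\Gamma$ is within $C\varepsilon(1+L)$ of a point of $F(a)$. Lemma A.6 gives $C\varepsilon(1+L)\ge1/(8m)$, that is, $k\ge c(L\varepsilon)^{-n}$. $\square$
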